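# A short proof that inclusion driven hill-climbing finds the faithful Bayesian Network

Claude

*Autonomous unpublished manuscript*

Keywords: Bayesian Networks; inclusion boundary; Meek's conjecture; structural learning.

**Abstract**

Castelo and Kočka (2002, Theorem 3.4) state that a hill-climber whose neighborhoods contain the inclusion boundary recovers the true Bayesian Network from faithful data of unbounded length. We give a short proof that starts from the definitions and assumes no result on graphical models. Its one substantial step is the observation that a suitably chosen arc reversal adds to the relevant moral graphs only edges that can be bypassed through a single vertex. The same step proves Meek's conjecture.

## 1 Introduction

An acyclic digraph (≡ DAG) $G$ encodes a set $\mathbf{D}^I(G)$ of conditional independence (≡ CI) restrictions. The distributions that obey them form the Bayesian Network $\mathbf{D}(G)$. Inclusion between the sets $\mathbf{D}^I(G)$ orders these models, and the models immediately above or below a given one form its *inclusion boundary*. The main theorem of Castelo and Kočka (2002) says that, for faithful data of unbounded length, a hill-climber that inspects the whole inclusion boundary stops at the true model.

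Their argument draws on the characterization of Markov equivalence by Verma and Pearl (1990) and on a theorem of Kočka et al. (2001). It takes for granted that the number of parameters is strictly monotone in the inclusion order. It also rests on their Lemma 3.4, according to which enlarging a model raises the score whenever some false restriction is dropped. That lemma fails as stated. If the true DAG is $a\to c\leftarrow b$, adding $a\to b$ to the empty DAG drops the false restriction $a\perp\!\!\!\perp b\mid c$. Yet the score falls, because $a$ and $b$ are marginally independent.

The standard complete argument is due to Meek (1997) and Chickering (2002); see also Chickering and Meek (2002), Castelo and Kočka (2003) and Nielsen et al. (2003). It is brief once *Meek's conjecture* is granted, namely that inclusion is generated by arc additions and covered arc reversals. The difficulty lies in that conjecture. Chickering (2002) proved it by a long case analysis of active paths. Peña (2011a,b) gave another proof and an extension to chain graphs, again by analyzing active routes.

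We keep the outline of the standard argument and remove its difficult part. Our sequence of DAGs is essentially that of Chickering and Peña. Induction on a sink appears in Kočka et al. (2001), and covering an arc in order to reverse it goes back at least to Shachter (1986) and Matzkevich and Abramson (1993). What is new, to our knowledge, is the verification. We track only $n$ restrictions, one per vertex, and check them in moral graphs. The case analysis then reduces to replacing an edge $x - y$ by a detour $x - n - y$ (Lemma 3.1).

The proof needs no active paths, no characterization of equivalence by immoralities, no passage from local to global Markov properties and no result on the dimension of a model.

Section 2 gives the definitions and proves the few standard facts we need. Section 3 contains the key lemma, and Section 4 proves the theorem.

## 2 Preliminaries

### 2.1 Graphical Terminology

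We consider DAGs on a set $V$ of $n$ vertices. The parent set of $v$ in $G$ is $pa_G(v)$, and its *family* is $fa_G(v)=pa_G(v)\cup\{v\}$. Each vertex counts as its own ancestor and descendant. A set is *ancestral* if it contains the parents of all its members. The smallest ancestral set containing $U$ is $An_G(U)$. Subscripts are dropped when the DAG is clear.

For an ancestral set $T$, the *moral graph* $G^m_T$ is the undirected graph on $T$ in which two vertices are adjacent when both lie in $fa_G(v)$ for some $v\in T$. It grows with $T$.

### 2.2 The directed global Markov property

**Definition 2.1.** *Encoded restrictions (Lauritzen et al., 1990)*
For disjoint $A,B,S\subseteq V$, write $A\perp\!\!\!\perp B\mid S\ [G]$ if $S$ meets every path between $A$ and $B$ in $G^m_T$, where $T=An_G(A\cup B\cup S)$. The set of these restrictions is $\mathbf{D}^I(G)$.

A restriction with $A$ or $B$ empty holds trivially. Since moral graphs grow with $T$, a restriction holds as soon as the separation holds for *some* ancestral $T\supseteq A\cup B\cup S$.

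The next two facts are classical (Pearl, 1988).

**Lemma 2.1.** *In any DAG:*

*(a) If $B$ contains no parent and no descendant of $v$, then $v\perp\!\!\!\perp B\mid pa(v)$.*

*(b) If $v\perp\!\!\!\perp u\mid S$ for every $u\in B$, then $v\perp\!\!\!\perp B\mid S$.*

*Proof.* (a) The set $An(fa(v)\cup B)$ contains no child of $v$. So in its moral graph the only neighbors of $v$ are its parents.

(b) Suppose a path from $v$ to $B$ avoids $S$ in the moral graph on $An(\{v\}\cup B\cup S)$. Let $T=An(\{v\}\cup S)$. If the path lies in $G^m_T$, its last vertex $u$ contradicts the hypothesis. Otherwise, its first edge outside $G^m_T$ starts at some $x\in T$ and lies in a family $fa(w)$ with $w\notin T$. Because $w\notin T$, a directed path leads from $w$ to some $u\in B$ and avoids $S$. The walk $v-\dots-x-w-\dots-u$ contradicts $v\perp\!\!\!\perp u\mid S$. □

### 2.3 Markov Equivalence

Two DAGs are *equivalent*, written $G\approx H$, if $\mathbf{D}^I(G)=\mathbf{D}^I(H)$. They then determine the same model. An arc $a\to b$ is *covered* if $pa(b)=fa(a)$. A *move* is either the addition of an arc that creates no directed cycle, or the reversal of a covered arc. Part (b) below is due to Chickering (1995).

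**Lemma 2.2.** *Let $G'$ result from a DAG $G$ by one move.*

*(a) If the move is an addition, then $\mathbf{D}^I(G')\subseteq\mathbf{D}^I(G)$.*

*(b) If it is a reversal, then $G'$ is a DAG and $G'\approx G$.*

*Proof.* (a) The sets $An(U)$ and their moral graphs can only grow.

(b) Let $a\to b$ be reversed, and let $W=pa_G(a)$. A cycle in $G'$ would require a second directed path from $a$ to $b$ in $G$. That path would pass through $W$ and give a cycle in $G$.

Let $A\perp\!\!\!\perp B\mid S\ [G]$ and $T=An_G(A\cup B\cup S)$. If $T$ contains $a$ but not $b$, add $b$ to it. The set stays ancestral. The separation survives, because the neighbors $W\cup\{a\}$ of $b$ are already pairwise adjacent. Now $T$ contains both or neither of $a,b$, so it is ancestral in $G'$ too. Its moral graph is the same in $G$ and $G'$, since in each DAG the families of $a$ and $b$ together contribute the complete graph on $W\cup\{a,b\}$. Hence $\mathbf{D}^I(G)\subseteq\mathbf{D}^I(G')$. The converse follows because $b\to a$ is covered in $G'$. □

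### 2.4 Concepts of Neighborhood

**Definition 2.2.** *Inclusion boundary (Kočka, 2001)*
The set $\mathcal{IB}(G)$ consists of the models $\mathbf{D}(H)$ for which one of $\mathbf{D}^I(G)$, $\mathbf{D}^I(H)$ strictly contains the other, with no $\mathbf{D}^I(K)$ strictly between them. A traversal operator with neighborhoods $\mathcal{N}(G)$ satisfies the *inclusion boundary condition* if $\mathcal{N}(G)\supseteq\mathcal{IB}(G)$ for all $G$.

## 3 Graphical Markov Model Inclusion

Fix a DAG $H$, and number the vertices $1,\dots,n$ so that every arc of $H$ points to a larger number. The *ordered restrictions* of $H$ are

$$L_i:\qquad i\perp\!\!\!\perp \{1,\dots,i-1\}\setminus pa_H(i)\ \mid\ pa_H(i),\qquad i=1,\dots,n.$$

Note that $L_i$ involves exactly the vertices $1,\dots,i$, and that no $L_i$ conditions on $n$.

**Lemma 3.1.** *Let $G$ be a DAG in which $L_1,\dots,L_n$ hold and $n$ has a child. Some sequence of moves turns $G$ into a DAG $G'$ in which $L_1,\dots,L_n$ hold and $n$ has one child fewer.*

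*Proof.* Put $T_i=An_G(\{1,\dots,i\})$, so that $T_1\subseteq\dots\subseteq T_n$. Let $T_j$ be the first of these sets to contain a child of $n$. Among the children of $n$ in $T_j$, let $z$ come first in a topological order of $G$. Put

$$W=\big(pa_G(n)\cup pa_G(z)\big)\setminus\{n\}.$$

The choice of $z$ has two consequences.

1. *Each $T_i$ contains both or neither of $n$ and $z$.* For $i\ge j$ it contains both. For $i<j$ it contains no child of $n$, so no directed path leads from $n$ to $\{1,\dots,i\}$.
2. *No descendant of $n$ lies in $W$.* Such a vertex would be a parent of $z$. Some child of $n$ would then be a proper ancestor of $z$, so it would lie in $T_j$ and precede $z$.

Add all missing arcs from $W$ to $n$ and to $z$. By 2, these arcs enter the set of descendants of $n$ from outside. No arc leaves that set, so no cycle arises. Now $n\to z$ is covered. Reverse it and call the result $G'$. The vertex $n$ has lost the child $z$ and gained none. Only the families of $n$ and $z$ have changed, and both remain inside $fa_G(n)\cup fa_G(z)$.

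Fix $i$ and write $T=T_i$. By 1, $T$ is ancestral in $G'$. If it contains neither $n$ nor $z$, its moral graph is unchanged. If it contains both, then every vertex of $fa_G(n)\cup fa_G(z)$ other than $n$ is adjacent to $n$ in $G^m_T$, because $n$ belongs to both families. So every edge $x - y$ of $(G')^m_T$ that is missing from $G^m_T$ can be replaced by the detour $x - n - y$ in $G^m_T$.

Since $n\notin pa_H(i)$, any path in $(G')^m_T$ that avoids $pa_H(i)$ thus yields a walk in $G^m_T$ that has the same ends and also avoids $pa_H(i)$. As $L_i$ holds in $G$, it holds in $G'$. □

Meek's conjecture is the equivalence of the first and third conditions below.

**Theorem 3.1.** *For any DAG $G$ the following are equivalent:*

1. $\mathbf{D}^I(H)\subseteq\mathbf{D}^I(G)$.
2. *The ordered restrictions of $H$ hold in $G$.*
3. *Some sequence of moves turns $G$ into $H$.*

*Proof.* Lemma 2.2 gives (3) ⇒ (1), and Lemma 2.1(a) gives (1) ⇒ (2). We prove (2) ⇒ (3) by induction on $n$, the case $n=1$ being trivial.

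By repeated use of Lemma 3.1 we may assume that $n$ has no child in $G$. Adjacent vertices cannot be separated, so $L_n$ gives $pa_G(n)\subseteq pa_H(n)$. For $i<n$ we have $n\notin An_G(\{1,\dots,i\})$, so $L_i$ holds in $G-n$. By induction, some sequence of moves turns $G-n$ into $H-n$. These are also moves in the whole graph, because $n$ lies in no parent set. Finish by adding the missing arcs into $n$. □

**Corollary 3.1.**

*(a) Equivalent DAGs are connected by covered arc reversals.*

*(b) If the DAG $K'$ is $K$ plus one arc, then each of $\mathbf{D}(K)$, $\mathbf{D}(K')$ lies in the inclusion boundary of the other.*

*Proof.* Let $|G|$ be the number of arcs of $G$. By Theorem 3.1, $\mathbf{D}^I(H)\subseteq\mathbf{D}^I(G)$ implies $|G|\le|H|$. So equivalent DAGs have equally many arcs, and the moves between them include no addition. This proves (a).

It also shows that the inclusion $\mathbf{D}^I(K')\subseteq\mathbf{D}^I(K)$ is strict. By Theorem 3.1 and Lemma 2.2(b), every strict inclusion requires an addition. A model strictly between the two would therefore have more than $|K|$ and fewer than $|K|+1$ arcs, which is impossible. □

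## 4 Heuristic Search

Let the variable $X_v$ take $r_v\ge2$ values, and put $r_S=\prod_{v\in S}r_v$. For a dataset of length $N$ with distribution $Q$, let $h(S)$ be the entropy of $\mathbf{X}_S$ under $Q$. The *penalized score* is

$$\mathrm{PL}(G)=-\sum_{v}\big(h(fa(v))-h(pa(v))\big)-\varepsilon\sum_v (r_v-1)\,r_{pa(v)},\qquad \varepsilon=\frac{f(N)}{N},$$

where $f$ is any positive function with $f(N)/N\to0$. The first sum is the cross entropy between the data and the fitted network. The second counts the free parameters.

Let $P$ be *faithful* to $G^*$, meaning that its conditional independencies are exactly $\mathbf{D}^I(G^*)$. We cover both readings of "faithful data of unbounded length".

- **Exact data.** Here $Q=P$, and claims hold for all sufficiently large $N$. This is the setting of Castelo and Kočka (2002), in which the true restrictions hold exactly in the data.
- **Sampled data.** Here $Q$ is the empirical distribution of $N$ independent draws from $P$, and claims hold with probability tending to one. In this reading we also require $f(N)\to\infty$, as holds for BIC, so that the penalty outweighs sampling noise.

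**Definition 4.1.** *Score equivalence and local consistency (Chickering, 2002)*
A score $s$ is *score equivalent* if it is constant on equivalence classes. It is *locally consistent* for $G^*$ if, whenever a DAG $K'$ is $K$ plus an arc $u\to v$, we have $s(K')<s(K)$ if $u\perp\!\!\!\perp v\mid pa_K(v)\ [G^*]$, and $s(K')>s(K)$ otherwise.

**Lemma 4.1.** *Every penalized score is score equivalent. For data of unbounded length faithful to $G^*$, it is locally consistent for $G^*$.*

*Proof.* With $\varphi(S)=h(S)+\varepsilon r_S$ we have $\mathrm{PL}(G)=\sum_v\big(\varphi(pa(v))-\varphi(fa(v))\big)$. If $a\to b$ is covered and $W=pa(a)$, the terms of $a$ and $b$ sum to $\varphi(W)-\varphi(W\cup\{a,b\})$, both before and after the reversal. Corollary 3.1(a) now gives score equivalence.

Adding $u\to v$ to $K$ changes the score by

$$\Delta=I_Q(u;v\mid S)-\varepsilon\,(r_u-1)(r_v-1)\,r_S,\qquad S=pa_K(v),$$

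where $I_Q$ is conditional mutual information. There are finitely many triples $(u,v,S)$, so we may treat them one at a time. If $u\perp\!\!\!\perp v\mid S$ fails in $G^*$, then $\Delta$ tends to $I_P(u;v\mid S)$, which is positive by faithfulness. If it holds and the data are exact, then $I_Q(u;v\mid S)=0$ and $\Delta<0$.

Suppose finally that it holds and the data are sampled. Marginalize $P$ and $Q$ to $\{u,v\}\cup S$, and put $\tilde Q=Q(x_S)\,Q(x_u|x_S)\,Q(x_v|x_S)$. Since $P$ factorizes in the same way, and since $\log t\le t-1$,

$$I_Q(u;v\mid S)=\mathrm{KL}(Q\|P)-\mathrm{KL}(\tilde Q\|P)\le\sum_{x:\,P(x)>0}\frac{(Q(x)-P(x))^2}{P(x)}.$$

If the sum has $m$ terms, its expectation is $(m-1)/N$. Markov's inequality gives $\Pr(\Delta\ge0)\le (m-1)/f(N)\to0$. □

A hill-climber starts at any model, steps to a neighbor of strictly higher score while one exists, and then stops. It does not matter which improving neighbor it picks. The following result contains Theorem 3.4 of Castelo and Kočka (2002).

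**Theorem 4.1.** *Let $s$ be any penalized score of data of unbounded length faithful to $G^*$, or more generally any score that is score equivalent and locally consistent for $G^*$. Let the traversal operator satisfy the inclusion boundary condition. Then the hill-climber stops at $\mathbf{D}(G^*)$ from every starting model, and $\mathbf{D}(G^*)$ scores strictly higher than every other model.*

*Proof.* Let $H\not\approx G^*$, and number the vertices along $H$ as in Section 3. We find a model in $\mathcal{IB}(H)$ with a higher score.

Suppose some ordered restriction $L_i$ of $H$ fails in $G^*$. By Lemma 2.1(b) there is a vertex $u<i$ outside $pa_H(i)$ for which $u\perp\!\!\!\perp i\mid pa_H(i)$ fails in $G^*$. Adding $u\to i$ to $H$ creates no cycle and raises the score.

Suppose instead that every $L_i$ holds in $G^*$. By Theorem 3.1, some sequence of moves turns $G^*$ into $H$. It contains an addition, because $H\not\approx G^*$. Let the last addition insert $u\to v$ into $K$ and produce $K'$, so that $K'\approx H$. By Lemma 2.1(a), $u\perp\!\!\!\perp v\mid pa_K(v)$ holds in $K$. By Lemma 2.2 it then holds in $G^*$. Hence $s(K)>s(K')=s(H)$.

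In both cases the better model lies in $\mathcal{IB}(H)\subseteq\mathcal{N}(H)$, by Corollary 3.1(b). So the hill-climber can stop only at $\mathbf{D}(G^*)$. It does stop, because the score rises at each step and there are finitely many models. Since a run from any other model climbs to $\mathbf{D}(G^*)$, that model has strictly the highest score. □

## 5 Conclusion

The correctness of inclusion driven hill-climbing rests on Lemma 3.1. The last vertex of $H$ occurs in no conditioning set of the ordered restrictions, so joining its neighbors in the moral graphs violates none of them. The rest of the proof is an induction, a count of arcs and the formula for the change in score under one arc addition.

The improving model in Theorem 4.1 always arises by adding or deleting one arc in a DAG equivalent to the current one. The proof therefore also covers the concrete ENR neighborhood of Castelo and Kočka (2002), which they identify with the inclusion boundary only by assuming Meek's conjecture.
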